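\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tP}{\widetilde{\mathrm{P}}}
\newcommand{\tE}{\widetilde{\mathrm{E}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\PB}{P_{\mathrm{BMD}}}
\newcommand{\Dad}{\Delta^{\mathrm{ad}}}

\begin{document}

\title{On the Cube--Root Gain of Generalized Minimum Distance Decoding for Long Codes on the AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi--trial error/erasure decoding of binary codes on the Additive White Gaussian Noise channel, counting an error when no trial returns the transmitted codeword. For a fixed code and vanishing noise, one erasure threshold is known to gain about $1.4$\,dB over errors--only decoding, and Generalized Minimum Distance (GMD) decoding about $3$\,dB. We instead fix the error probability below $1/2$ and let the minimum distance $d$ grow, with the SNR bounded from below. One fixed threshold then lets the decoder tolerate only $O(1)$ additional channel errors, whereas two or more thresholds give order $d^{1/3}$. We express the constants and asymptotically optimal thresholds through Brownian motion with parabolic drift. The analysis extends to error probabilities $e^{-o(d)}$, with a transition at $\exp(-\Theta(d^{1/3}))$. Beyond it, $z$ equally spaced thresholds achieve the fraction $1-1/(4z^2)$ of the full GMD gain, and no $z$ thresholds achieve more, even adaptive ones. Finally, at fixed error probability and large $d$, $17$ trials with non--nested erasure sets beat full GMD decoding. The best $z$ reliability--based trials gain an explicit multiple of $d^{1/3}(\ln z)^{2/3}$ when $z\to\infty$ and $\ln z=o(d^{1/4})$.
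\end{abstract}

\section{Introduction}\label{sec:intro}

Forney proposed {\em Generalized Minimum Distance (GMD)} decoding in 1966 as a way of passing soft information to an algebraic decoder \cite{forney}. A {\em Bounded Minimum Distance (BMD)} error/erasure decoder is run several times, with more and more unreliable symbols erased. In the version of Blokh and Zyablov \cite{bz}, these symbols are selected by $z$ thresholds. Senger, Sidorenko and Zyablov \cite{ssz} derived equations for the best thresholds for binary codes on the {\em Additive White Gaussian Noise (AWGN)} channel at high SNR. As the noise vanishes, their single threshold tends to $3-2\sqrt2$ and gains $1.4$\,dB over errors--only decoding, against about $3$\,dB for full GMD decoding.

In that limit the code is fixed and the error probability tends to zero. Often, however, the error probability is prescribed and the code is made longer. We ask what $z$ thresholds gain in this situation and where they should be placed.

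We measure the gain by the number $\Delta/2$ of additional channel errors per block that the decoder tolerates on average at equal error probability. Thus $\Delta$ acts like an increase of the minimum distance $d$. The answer is simplest when $d\to\infty$ and $d=o(n)$, where $n$ is the length. At a fixed error probability $P<1/2$, one fixed threshold gives $\Delta=O(1)$. The ratio $\Delta/d^{1/3}$ tends to $0.227\ldots$ for two thresholds and to $0.6955\ldots$ for full GMD decoding. So a single threshold yields a vanishing share of the GMD gain. If $d^{1/3}\ll\ln(1/P)\ll d$, then $z$ thresholds give
\[
\Delta\sim\frac16\Big(1-\frac1{4z^2}\Big)\ln\frac1P,
\]
and a single threshold yields three quarters of it. We also determine the transition between these cases and, at fixed $P$, the best gain of $z$ arbitrary reliability--based erasure sets for $1\ll\ln z\ll d^{1/4}$.

To our knowledge these scaling laws are new. Kovalev \cite{kovalev} and Weber and Abdel--Ghaffar \cite{weber} optimize the worst--case decoding radius. Agrawal and Vardy \cite{av} bound the GMD error probability of a given code by means of order statistics. Senger et al.\ \cite{adaptive} give the optimal adaptive single--trial rule and ask for a bound on its gain; our converses supply one in the range considered here. Forney's exponential bounds \cite{forney} and the rate--distortion analyses of Nguyen, Pfister and Narayanan \cite{npn} and Berman et al.\ \cite{berman} work to first order in the code length, and the gains studied here vanish on that scale. We do use Forney's averaging argument and the random erasure sets of \cite{npn}. That the maximum of a random walk with curved mean has a cube--root correction is classical \cite{ds}, \cite{jlm}. In coding theory it is known from the threshold shift of LDPC ensembles \cite{amru}, \cite{dm}.

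Section~\ref{sec:def} fixes the model and defines the gain. Section~\ref{sec:one} treats one threshold and Section~\ref{sec:z} any number of fixed or adaptive thresholds. Section~\ref{sec:sets} admits arbitrary erasure sets, and Section~\ref{sec:concl} closes with open questions.

\section{Definitions and Notations}\label{sec:def}

A codeword of a binary code with length $n$ and minimum distance $d$ is sent as $\mathbf{x}\in\{-1,+1\}^n$. The received symbols $y_j$ are independent and Gaussian with mean $x_j$ and variance $\sigma^2$. We call $u_j:=|y_j|/\sigma^2$ the reliability of symbol $j$. We put $s_j:=x_j\,\mathrm{sign}(y_j)$, so that $s_j=-1$ marks a channel error. The pairs $(u_j,s_j)$ are i.i.d., and $n$ times their density is
\begin{equation}\label{eq:density}
\frac N2\,e^{su-\sigma^2u^2/2},\qquad N:=n\sigma\sqrt{2/\pi}\;e^{-1/(2\sigma^2)}.
\end{equation}
The number $K$ of channel errors is binomial with parameters $n$ and $p$, where
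\begin{equation}\label{eq:np}
2np=N\int_0^\infty e^{-u-\sigma^2u^2/2}\,du.
\end{equation}

A trial with $\tau$ erasures and $\epsilon$ unerased errors returns the transmitted codeword if and only if $2\epsilon+\tau<d$. A {\em strategy} chooses erasure sets $A_1,\ldots,A_z$ as functions of $\bu=(u_1,\ldots,u_n)$ and of $n,d,\sigma$. In a {\em threshold strategy}, $A_i=\{j:|y_j|\le T_i\}$. The thresholds are {\em fixed} if they do not depend on $\bu$ and {\em adaptive} if they may. Full GMD decoding, denoted by $z=\infty$, succeeds whenever some threshold $T\ge0$ does. It can be carried out with $\lceil d/2\rceil$ trials.

As in \cite{ssz}, the error probability $P$ is the probability that no trial succeeds. Erasing $A$ gives $2\epsilon+\tau=2K-X(A)$ with $X(A):=-\sum_{j\in A}s_j$. Hence
\[
P=\Pr(S\ge G),\quad S:=2K-d,\quad G:=\max_iX(A_i).
\]
For real $v$ we abbreviate $X(v):=X(\{j:u_j\le v\})$. Errors--only decoding has error probability $\PB=\Pr(K\ge k)$, where $k:=\lceil d/2\rceil$. We write $R:=P/\PB$.

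Suppose $R\le1$. Let $\sigma'\le\sigma$ be the noise level at which errors--only decoding has error probability $P$, and let $p'$ be the corresponding value of $p$. The {\em gain} of the strategy is
\[
\Delta:=2n(p-p').
\]
Its supremum is denoted by $\Delta_z$ for $z$ fixed thresholds, by $\Dad_z$ for $z$ adaptive thresholds, and by $\Delta^*_z$ for all strategies with $z$ trials.

Define $\theta$ and $a$ by
\[
e^{2\theta}=\frac{k(1-p)}{(n-k)p},\qquad a:=\theta N^{1/3}.
\]
Throughout the paper we consider sequences $(n,d,\sigma)$ with
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \sigma\le\sigma_0,\qquad 0\le\theta\to0,
\end{equation}
where $\sigma_0$ is any constant. The condition on $\theta$ means that $np\le k$ and $\PB=e^{-o(d)}$. Under (\ref{eq:regime}) we have $2np\sim d$, so (\ref{eq:np}) gives $N\asymp d$, and $N\sim d$ if $d=o(n)$. The usual binomial estimates give
\[
\ln(1/\PB)\asymp1+N\theta^2,
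\]
and $\ln(1/\PB)\sim(1-p)\,d\,\theta^2$ if $N\theta^2\to\infty$. Thus a fixed error probability corresponds to $\theta=O(N^{-1/2})$, and $\ln(1/\PB)\asymp d^{1/3}$ corresponds to $a\asymp1$. The positive constants $c,C$ may change from line to line, and inequalities are meant for large $d$.

The first lemma converts $R$ into the gain, and the gain into decibels. Let $h:=\Pr(K=k)/\Pr(K\ge k)$.

\begin{lemma}\label{lem:convert}
We have $h\asymp\theta+N^{-1/2}$, and $h\sim2\theta$ if $N\theta^2\to\infty$. If $0\le\ln(1/R)=o(Nh^2)$, then
\[
\Delta=\frac{2+o(1)}h\ln\frac1R,\qquad
\ln\frac\sigma{\sigma'}=(1+o(1))\frac{\sigma^2\Delta}N.
\]
\end{lemma}
\begin{proof}
Let $r_m$ be the ratio of the probabilities of $k+m$ and $k$ under the binomial law with parameters $n$ and $k/n$. Then $1/h=\sum_{m\ge0}r_me^{-2\theta m}$. We have $r_m\le1$ and $\sum r_m=O(\sqrt N)$. By the local limit theorem, $r_m\ge c$ for $m\le\sqrt N$ and $r_m\to1$ for $m=o(\sqrt N)$. The estimates for $h$ follow.

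Now vary $\theta$ with $n,d$ fixed. Log--concavity gives $r_{m+l}\le r_mr_l$, hence $\sum mr_me^{-2\theta m}\le h^{-2}$ and $0\le\partial h/\partial\theta\le2$. Moreover $\partial p/\partial\theta=-2p(1-p)$ and $\partial\ln\PB/\partial p=kh/p$. If $\theta'$ belongs to $\sigma'$, we obtain
\[
\ln\frac1R=\int_\theta^{\theta'}2k(1-p)h,\qquad
\Delta=\int_\theta^{\theta'}4np(1-p).
\]
The first identity shows that $\theta'-\theta=o(h)$. So $h$, $p$ and $1-p$ vary by factors $1+o(1)$ on $[\theta,\theta']$, and $np\sim k$ gives the formula for $\Delta$.

Finally, $2n\,\partial p/\partial\ln\sigma=N/\sigma^2\ge2np/\sigma_0^2$. Thus $p'\sim p$ implies $\sigma'\sim\sigma$, and by (\ref{eq:np}) the quantity $N/\sigma^2$ varies by a factor $1+o(1)$. Integration gives the last formula.
\end{proof}

\section{The Single Threshold Case}\label{sec:one}

For one fixed threshold $T=\sigma^2v$, the number $2\epsilon+\tau$ is a sum of $n$ i.i.d.\ variables with values in $\{0,1,2\}$. By (\ref{eq:density}) its mean is
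\[
m_v=2np+N\int_0^v\sinh(u)\,e^{-\sigma^2u^2/2}\,du,
\]
and its variance $V_v$ is at most $2m_v$. If $v$ is bounded away from zero, then $m_v-d\ge cN$, and Chebyshev's inequality gives $P\to1$. This applies in particular to the high--SNR threshold $3-2\sqrt2$. A small threshold can lower the variance, but at fixed error probability this is worth little.

\begin{theorem}\label{thm:one}
If (\ref{eq:regime}) holds and $\theta=O(N^{-1/2})$, then $\Delta_1=O(1)$.
\end{theorem}
\begin{proof}
Since $\PB\le1/2+o(1)$, we may assume that $v$ is below a small constant. Then $m_v\ge2np+cNv^2$. A symbol is erased with probability $O(Nv/n)$, so $|V_v-V_0|\le CNv$, where $V_0\asymp N$. The margin $\xi_v:=(d-m_v)/\sqrt{V_v}$ satisfies $\xi_0=O(1)$, and therefore
\[
\xi_v\le\xi_0+Cv-c\sqrt N\,v^2\le\xi_0+O(N^{-1/2}).
\]
The Berry--Esseen theorem, applied at $v$ and at $0$, yields $P\ge\PB-O(N^{-1/2})$. Since $\PB\ge c$ and $h\asymp N^{-1/2}$, Lemma~\ref{lem:convert} gives $\Delta=O(1)$.
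\end{proof}

\section{The General $z$ Thresholds Case}\label{sec:z}

With several thresholds the decoder profits from the fluctuations of $X(v)$. Its mean is about $-Nv^2/2$ and its standard deviation about $\sqrt{Nv}$. These balance at $v\approx N^{-1/3}$, where both have order $N^{1/3}$. The fluctuations of $S$ have the larger order $N^{1/2}$, so we need local estimates to make the effect visible.

Let $\tP$ be the probability law with density proportional to $e^{\theta S}$ relative to $\Pr$. Under $\tP$ the symbols are still i.i.d., and $K$ is binomial with mean $k$. By (\ref{eq:density}), $n$ times the density of $u_j$ is $N'\cosh(u-\theta)e^{-\sigma^2u^2/2}$ with $N'\sim N$. Under the conditional law $\tP_\bu$ given $\bu$, the $s_j$ are independent with means $\tanh(u_j-\theta)$.

The letter $g$ always denotes an integer with the parity of $d$. Put $b:=\tE[e^{-\theta S};K=k]$. By the local limit theorem, $\tP(S=g)\sim b\asymp N^{-1/2}$ uniformly for $g=o(\sqrt N)$. Changing the measure gives
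\begin{equation}\label{eq:R}
R=\frac hb\,\tE[e^{-\theta S};S\ge G]=1-\frac h2\,J
\end{equation}
with the goal function
\begin{multline}\label{eq:J}
J:=\frac2b\sum_ge^{-\theta g}\big(\tP(S=g,\,G>g)\\
-\mathbf{1}_{g<0}\,\tP(S=g)\big).
\end{multline}
The terms with $g\ge0$ are nonnegative and the others are nonpositive.

\begin{lemma}\label{lem:local}
Let $Z$ be a sum of independent Bernoulli variables, with variance $V\ge1$. For all integers $l$ we have $\Pr(Z=l)\le C/\sqrt V$ and $|\Pr(Z=l+1)-\Pr(Z=l)|\le C/V$. If $|l-\E Z|\le V/2$, then
\[
\Pr(Z=l)\ge cV^{-1/2}e^{-2(l-\E Z)^2/V}.
\]
\end{lemma}
\begin{proof}
The upper bounds follow by Fourier inversion from $|\E e^{i\omega Z}|\le e^{-V(1-\cos\omega)}$. Tilting by $e^{\lambda Z}$ changes the variance by a factor of at most $e^{|\lambda|}$. So the tilted mean equals $l$ for some $\lambda$ with $|\lambda|\le2|l-\E Z|/V\le1$. An integer mean of a sum of independent Bernoulli variables is a mode \cite{darroch}. By Chebyshev's inequality, $l$ therefore has tilted probability at least $c/\sqrt V$. Undoing the tilt multiplies this by $\E e^{\lambda(Z-l)}\ge e^{-\lambda(l-\E Z)}$.
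\end{proof}

For a function $f$ with $|f|\le1$ let $Z_f:=\exp\sum_jf(u_j)s_j$. After a further tilt by $Z_f$, the variable $K$ is still binomial with variance of order $N$. Hence
\begin{equation}\label{eq:joint}
\tE[Z_f;S=g]\le CN^{-1/2}\,\tE Z_f.
\end{equation}
From $(1+x/n)^n\le e^x$ we also get
\begin{multline}\label{eq:mgf}
\ln\tE Z_f\le N'\int_0^\infty\big(\cosh(u-\theta+f(u))\\
-\cosh(u-\theta)\big)e^{-\sigma^2u^2/2}\,du.
\end{multline}
Adaptive strategies require similar estimates conditionally on $\bu$.

\begin{lemma}\label{lem:regular}
Let $w\to0$ with $\theta+N^{-1/3}=O(w)$, and fix a sufficiently large $M$. There are a set of {\em regular} vectors $\bu$, of $\tP$--probability at least $1-e^{-\sqrt N}$, and an event $B$ with $\tP(B)\le e^{-cN}$, such that the following hold uniformly for regular $\bu$.

(i) For functions $f$ of uniformly bounded size and variation,
\[
\sum_{u_j\le Mw}f(u_j/w)=Nw\Big(\int_0^Mf+o(1)\Big).
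\]

(ii) Let $Z\ge0$ be a function of the $s_j$ with $u_j\le1$, or let $Z=\exp\sum f_js_j$ with all $|f_j|\le1$. Then
\[
\tE_\bu[Z;S=g]\le CN^{-1/2}\,\tE_\bu Z.
\]

(iii) For $g\ge-cN$, and with $C$ independent of $M$,
\begin{multline*}
\tP_\bu\Big(S=g,\ \sup_{v\ge v_0}X(v)>g,\ B^c\Big)\\
\le\frac{Ce^{-wg}}{\sqrt N}\cdot
\begin{cases}e^{CNw^3},&v_0=0,\\ e^{-M^2Nw^3/4},&v_0=Mw.\end{cases}
\end{multline*}

(iv) If $w=O(N^{-1/3})$, $g=O(N^{1/3})$, and the event $F$ depends only on the $s_j$ with $u_j\le Mw$, then
\[
\tP_\bu(F,S=g)=\tP_\bu(F)\,\tP_\bu(K=k)+O(N^{-2/3}).
\]
\end{lemma}
\begin{proof}
Call $\bu$ regular if at least $cN$ reliabilities lie in $(1,2]$ and
\[
\big|\#\{j:u_j\le tw\}-Nwt\big|\le\delta Nw\quad\text{for all }t\in[0,M].
\]
For fixed $\delta$, Chernoff bounds on a finite grid of values of $t$ show that this fails with probability $e^{-\Omega(Nw)}$. As $Nw\ge cN^{2/3}$, we can let $\delta\to0$ slowly. Integration by parts gives (i).

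The errors among the symbols with $u_j\in(1,2]$ have variance at least $cN$, also after a tilt with $|f_j|\le1$. Lemma~\ref{lem:local} applied to them gives (ii).

For (iii), let $\mu>0$ and
\[
\Lambda(v):=\tE_\bu e^{\mu X(v)}=\prod_{u_j\le v}\frac{\cosh(u_j-\theta-\mu)}{\cosh(u_j-\theta)}.
\]
This function is nonincreasing for $v\ge\theta+\mu/2$. Since $e^{\mu X(v)}/\Lambda(v)$ is a martingale, every $\bu$ satisfies
\begin{equation}\label{eq:doob}
\tP_\bu\Big(\sup_{v\ge v_0}X(v)>x\Big)\le e^{-\mu x}\sup_{v\ge v_0}\Lambda(v).
\end{equation}
If $\mu$ is a small constant, (\ref{eq:mgf}) gives $\tE\Lambda(1)\le e^{-cN}$. So the event $B:=\{\sup_{v\ge1}X(v)>-c'N\}$ has exponentially small probability for a small $c'>0$. Next take $\mu=w$. For regular $\bu$ and $t\le M$, part (i) gives
\[
\ln\Lambda(tw)=Nw^3\big(t/2+t\theta/w-t^2/2+o(1)\big).
\]
This is at most $CNw^3$, and at most $-M^2Nw^3/4$ for $t=M$. Outside $B$ only $v\le1$ matters, so (ii) and (\ref{eq:doob}) prove (iii).

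For (iv), write $K=K_1+K_2$, where $K_1$ counts the errors with $u_j\le Mw$. Then $K_1$ has variance $O(N^{2/3})$ and $K_2$ has variance at least $cN$. Let $K_1'$ be an independent copy of $K_1$. By the second bound of Lemma~\ref{lem:local} for $K_2$, the error in (iv) is at most $(C/N)(|g|+1+\tE_\bu|K_1-K_1'|)=O(N^{-2/3})$.
\end{proof}

We can now describe the limit of the goal function. Let $W$ be a standard Brownian motion. For $\alpha\ge0$ put
\[
Y(t):=W(t)+\alpha t-\frac{t^2}2,\qquad\psi(x):=\int_0^xe^{-\alpha r}\,dr.
\]
For $0\le t_1\le\cdots\le t_z$ let $Y_\bt:=\max_iY(t_i)$, and define
\begin{equation}\label{eq:Psi}
\Psi_z:=\sup_\bt\E\,\psi(Y_\bt),\qquad\Gamma_z(\alpha):=\psi^{-1}(\Psi_z).
\end{equation}
For $z=\infty$ we replace $Y_\bt$ by $\sup_{t\ge0}Y(t)$. Thus $\Gamma_z(0)=\sup_\bt\E Y_\bt$, and $\Gamma_z(\alpha)=-\alpha^{-1}\ln\inf_\bt\E e^{-\alpha Y_\bt}$ for $\alpha>0$.

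\begin{theorem}\label{thm:cube}
Assume (\ref{eq:regime}) and $a\to\alpha<\infty$, and fix $z\in\{1,2,\ldots,\infty\}$. Then both $\Delta_z$ and $\Dad_z$ are
\[
\big(\Gamma_z(\alpha)+o(1)\big)N^{1/3}.
\]
For finite $z$ the supremum in (\ref{eq:Psi}) is attained, and for every maximizer the fixed thresholds $T_i=\sigma^2N^{-1/3}t_i$ achieve this gain.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:regular} with $w=N^{-1/3}$ and write $T_i=\sigma^2wt_i$. For $L\ge1$, let $J_L$ be the part of (\ref{eq:J}) with $|g|\le LN^{1/3}$. Let $\psi_L$ be $\psi$ with its argument clipped to $[-L,L]$. Irregular vectors and the event $B$ contribute $o(1)$ to the terms with $g\ge-LN^{1/3}$, and we ignore them there.

{\em Bounded thresholds.} Suppose $\bt=\bt(\bu)\in[0,M]^z$. Given $\bu$, the process $N^{-1/3}X(tw)$ has independent increments and jumps of size $N^{-1/3}$. By Lemma~\ref{lem:regular}(i), its mean is $\alpha t-t^2/2+o(1)$ and its variance is $t+o(1)$. By the invariance principle it converges to $Y$ on $[0,M]$, along any sequence of regular vectors. Lemma~\ref{lem:regular}(iv) turns $J_L$ into a Riemann sum with step $2N^{-1/3}$, so
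\begin{equation}\label{eq:JL}
N^{-1/3}J_L=\tE\big[\rho(\bu)\,\E\,\psi_L(Y_{\bt(\bu)})\big]+o(1).
\end{equation}
Here the inner expectation is over $W$, and the weight $\rho(\bu):=\tP_\bu(K=k)/\tP(K=k)$ has mean one. The same holds, with $\sup_{[0,M]}Y$, if all $t\in[0,M]$ are used.

{\em Converse.} Take any adaptive thresholds. We drop the terms with $g<-LN^{1/3}$ from $J$. By Lemma~\ref{lem:regular}(iii), those with $g>LN^{1/3}$ sum to at most $Ce^{-L}N^{1/3}$. Replacing each $t_i$ by $\min(t_i,M)$ can destroy the event $G>g$ only if $\sup_{v\ge Mw}X(v)>g$. By (iii) again, this lowers $J_L$ by at most $C_Le^{-M^2/4}N^{1/3}$. Using (\ref{eq:JL}) and letting $M\to\infty$, we obtain
\[
\limsup N^{-1/3}J\le\sup_\bt\E\,\psi_L(Y_\bt)+Ce^{-L}.
\]

We now let $L\to\infty$. For $z=\infty$ the right side tends to $\Psi_\infty$. For finite $z$, note that $\sup Y$ is integrable and $Y(t)\to-\infty$. So there is $t_*$ with
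\[
\E\,\psi\Big(\max\Big(-1,\sup_{t\ge t_*}Y(t)\Big)\Big)<0\le\Psi_z,
\]
and vectors with $t_1>t_*$ can be disregarded. For all others, $\min_{[0,t_*]}Y\le Y_\bt\le\sup Y$. Hence $\E\psi_L(Y_\bt)\to\E\psi(Y_\bt)$ uniformly, and $\limsup N^{-1/3}J\le\Psi_z$.

The same bounds show that $\E\psi(Y_\bt)$ is continuous on $[0,t_*]\times[0,\infty]^{z-1}$, with $Y(\infty):=-\infty$. It therefore has a maximizer, in which infinite coordinates may be replaced by $t_1$.

{\em Achievability.} Fix $\bt$ and drop the terms with $g>LN^{1/3}$. Apply (\ref{eq:joint}) and (\ref{eq:mgf}) with $f=\theta+w$ on $[0,t_1w]$ and $f=0$ elsewhere. As $G\ge X(t_1w)$ and $\tE Z_f=O(1)$, we get
\[
\tP(S=g,\,G\le g)\le CN^{-1/2}e^{(\theta+w)g}.
\]
So the terms with $g<-LN^{1/3}$ sum to at least $-Ce^{-L}N^{1/3}$. By (\ref{eq:JL}) and $L\to\infty$, we have $\liminf N^{-1/3}J\ge\E\psi(Y_\bt)$. This also settles $z=\infty$, since $\Psi_z\uparrow\Psi_\infty$ by continuity of $Y$.

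{\em Conversion.} By (\ref{eq:R}), the best value of $R$ is $1-\frac12hN^{1/3}(\Psi_z+o(1))$. If $\alpha=0$, then $hN^{1/3}\to0$. If $\alpha>0$, then $hN^{1/3}\to2\alpha$ and $R\to1-\alpha\Psi_z=e^{-\alpha\Gamma_z(\alpha)}$. In both cases Lemma~\ref{lem:convert} gives the claim.
\end{proof}

For one threshold, $\E e^{-\alpha Y(t)}=e^{-\alpha(\alpha t-t^2)/2}$, so $t_1=\alpha/2$ and $\Gamma_1(\alpha)=\alpha^2/8$.

At fixed error probability we have $\alpha=0$. Then $t_1=0$ is optimal: shifting all $t_i$ to the left raises the means of $Y(t_1)$ and of the increments $Y(t_i)-Y(t_1)$, and keeps the covariances of the increments. So one of the trials should be errors--only decoding. For $z=2$ it remains to maximize $\E(W(t)-t^2/2)^+$. With $x=t^{3/2}/2$ this leads to $\varphi(x)=4xQ(x)$, where $\varphi$ and $Q$ are the standard normal density and tail. Numerically,
\[
T_2\approx0.611\,\sigma^2N^{-1/3},\qquad\Gamma_2(0)\approx0.227.
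\]
The constant of full GMD decoding is
\[
\Gamma_\infty(0)=\E\max_{t\ge0}\big(W(t)-t^2/2\big)=0.69552\ldots,
\]
evaluated in \cite[Theorem~2.6]{jlm} by a series over the zeros of the Airy function. By Lemma~\ref{lem:convert}, full GMD decoding at fixed error probability gains asymptotically about $6.04\,\sigma^2N^{-2/3}$\,dB.

For smaller error probabilities the drift dominates the fluctuations, and the thresholds have a closed form. Let $\gamma_z:=\frac16\big(1-\frac1{4z^2}\big)$ and $\gamma_\infty:=\frac16$.

\begin{theorem}\label{thm:moderate}
Assume (\ref{eq:regime}) and $a\to\infty$, and fix $z\in\{1,2,\ldots,\infty\}$. Then
\[
\Delta_z\sim\Dad_z\sim\gamma_zN\theta^2.
\]
For finite $z$ this gain is achieved by the fixed thresholds $T_i=\sigma^2\theta\,(2i-1)/(2z)$, $i=1,\ldots,z$.
\end{theorem}
\begin{proof}
Write $T_i=\sigma^2\theta t_i$. We have $h\sim2\theta$ and $a^3=N\theta^3=o(Nh^2)$. By Lemma~\ref{lem:convert} it suffices to show that the best value of $\ln(1/R)$ is $(\gamma_z+o(1))a^3$.

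{\em Achievability.} We follow Forney and bound $G$ by an average. Let $t_i=(2i-1)/(2z)$ and $q(t):=\#\{i:t_i\ge t\}/z$. Then $G\ge\bar X:=-\sum_jq(u_j/\theta)s_j$. Put $\mu=\theta(1-1/a)$ if $g\ge0$ and $\mu=\theta(1+1/a)$ otherwise. On the event $S=g\ge G$ we have $e^{-\theta g}\le e^{-\theta|g|/a}e^{-\mu\bar X}$. Summing over $g$ and using (\ref{eq:R}), (\ref{eq:joint}) and (\ref{eq:mgf}) gives
\[
R\le Ca\exp\Big(a^3\int_0^1\Big(\frac{q^2}2-(1-t)q\Big)dt+o(a^3)\Big).
\]
The integral equals $\frac12\int_0^1(q-1+t)^2dt-\frac16=-\gamma_z$. Letting $z$ grow covers full GMD decoding.

{\em Converse.} We use Lemma~\ref{lem:regular} with $w=\theta$ and $M\ge4$. With $\tP$--probability at least $1/2$, the vector $\bu$ is regular, $|\tE_\bu K-k|\le2\sqrt k$, and $\tP_\bu(B)\le e^{-cN}$. This follows from the inequalities of Chebyshev and Markov. Fix such a vector, its thresholds $t_1\le\cdots\le t_z$, and $\delta\in(0,1)$. All estimates below are uniform in $\bu$ and $\bt$.

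Put $\bar t_i:=\min(t_i,1)$. Let $f=1$ on $[0,\bar t_1]$, let $f$ equal the average of $1-t$ on each $(\bar t_i,\bar t_{i+1}]$, and let $f=0$ beyond $\bar t_z$. For $z=\infty$ take $f(t)=(1-t)^+$ and $\bar t_1=0$. The function $D(t):=\int_0^t(1-r-f(r))\,dr$ equals $-\bar t_1^{\,2}/2$ at every $\bar t_i$ and decreases for $t\ge1$. Hence $D(t_i)\le-\bar t_1^{\,2}/2$ for all thresholds.

Let $\widehat{\mathrm P}$ be the law under which the $s_j$ are independent with means $\tanh(u_j-\theta+\theta f(u_j/\theta))$. Under this law and for $t\le M$, the variable $X(t\theta)$ has mean $N\theta^2(D(t)+o(1))$ and variance $O(N\theta)=o(N^2\theta^4)$. The log--likelihood ratio $\ell:=\ln(d\widehat{\mathrm P}/d\tP_\bu)$ has mean $a^3(I+o(1))$ and variance $O(a^3)$, where $I:=\frac12\int f^2\le\frac12$. Let $K_1$ count the errors with $u_j\le M\theta$, and let $F$ be the event that
\begin{gather*}
X(t_i\theta)\le x_0:=N\theta^2(\delta-\bar t_1^{\,2}/2)\quad\text{for all }t_i\le M,\\
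\ell\le a^3(I+\delta),\qquad|K_1-\tE_\bu K_1|\le CN\theta^2.
\end{gather*}
The inequalities of Kolmogorov and Chebyshev give $\widehat{\mathrm P}(F)\to1$. Therefore $\tP_\bu(F)\ge\frac12e^{-a^3(I+\delta)}$.

Let $x_0\le g\le x_0+1/\theta$. The variable $K-K_1$ is independent of the symbols that determine $F$ and $K_1$, and its variance has order $N$. On $F$, the value it must take to give $S=g$ lies within $O(\sqrt N+N\theta^2)$ of its mean. Since $N\theta^4=o(a^3)$, Lemma~\ref{lem:local} yields
\[
\tP_\bu(F,S=g)\ge N^{-1/2}e^{-a^3(I+\delta+o(1))}.
\]
On this event only a trial with $t_i>M$ can succeed. By Lemma~\ref{lem:regular}(iii), this removes probability at most $CN^{-1/2}e^{a^3(1/2-M^2/4)}+e^{-cN}$, which is negligible in comparison. Summing over the at least $c/\theta$ values of $g$ gives
\[
\frac hb\,\tE_\bu[e^{-\theta S};S\ge G]\ge e^{-a^3(I-\bar t_1^{\,2}/2+2\delta+o(1))}.
\]

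For $z=\infty$ we have $I=\gamma_\infty$. For finite $z$, direct integration shows
\begin{multline*}
6\big(I-\bar t_1^{\,2}/2\big)=1-\bar t_1^{\,3}-(1-\bar t_z)^3\\
-2\sum_{i=1}^{z-1}\Big(\frac{\bar t_{i+1}-\bar t_i}2\Big)^3.
\end{multline*}
The subtracted terms are the cubes of $2z$ nonnegative numbers with sum one, so they total at least $1/(4z^2)$. Thus $I-\bar t_1^{\,2}/2\le\gamma_z$. We average over $\bu$ in (\ref{eq:R}) and let $\delta\to0$.
\end{proof}

By passing to subsequences, Theorems~\ref{thm:cube} and~\ref{thm:moderate} cover the whole range (\ref{eq:regime}). For every fixed $2\le z\le\infty$ they give
\begin{equation}\label{eq:order}
\Delta_z\sim\Dad_z\asymp d^{1/3}+\ln(1/\PB).
\end{equation}

\section{The Case of Arbitrary Erasure Sets}\label{sec:sets}

Thresholds produce nested erasure sets. Their trials are strongly correlated, and the gain saturates as $z$ grows. Independent random sets, as in \cite{npn}, avoid this. The next theorem shows how much they gain at fixed error probability, and that for growing $z$ nothing does better. Let $\eta_z$ be the expected maximum of $z$ independent standard normal variables.

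\begin{theorem}\label{thm:sets}
Assume (\ref{eq:regime}) and $\theta=O(N^{-1/2})$.

(a) For fixed $z\ge2$,
\[
\liminf N^{-1/3}\Delta^*_{z+1}\ge\tfrac14\big(\tfrac32\eta_z^2\big)^{2/3}.
\]

(b) If $z\to\infty$ and $\ln z=o(d^{1/4})$, then
\[
\Delta^*_z\sim\tfrac14N^{1/3}(3\ln z)^{2/3}.
\]
If the trials may also invert hard decisions at positions chosen from $\bu$, as in Chase decoding \cite{chase}, the best gain in (b) is asymptotically twice as large.
\end{theorem}
\begin{proof}
Define $w$ by $Nw^3=\frac32\eta_z^2$ in (a) and by $Nw^3=3\ln z$ in (b). In both cases $\theta=o(w)$, and the claimed gain is $x_*:=Nw^2/4=o(\sqrt N)$. By (\ref{eq:R}) and Lemma~\ref{lem:convert}, $\Delta\sim J$ whenever $0<J=o(\sqrt N)$, and $\Delta$ increases with $J$. So it suffices to prove the statements for $J$. Note that $e^{-\theta g}\tP(S=g)\sim b$ uniformly for $g=O(x_*)$.

Put $q_j:=\frac12(1-u_j/w)^+$ and $\bar X:=-\sum q_js_j$. For regular $\bu$, Lemma~\ref{lem:regular}(i) gives $\sum q_j^2=O(Nw)$ and
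\[
\tE_\bu\bar X\sim-\frac{Nw^2}{12},\qquad V:=\sum q_j(1-q_j)\sim\frac{Nw}6.
\]

{\em Achievability.} One trial erases nothing, so $G\ge0$ and $J$ has no negative terms. Every other trial erases each symbol $j$ independently with probability $q_j$. We bound the average of $J$ over this random choice; some deterministic strategy is at least as good. Given $\bu$ and all $s_j$, the differences $X(A_i)-\bar X$ of the random trials are independent. Each is a sum of independent centered terms bounded by one, with total variance $V$.

In case (a), these differences divided by $\sqrt V$ converge to independent standard normal variables. The variable $N^{-1/3}\bar X$ is asymptotically normal too. So $G/x_*$ converges in law to a variable $G_\infty\ge0$ with
\[
\E G_\infty\ge\frac{\eta_z\sqrt{Nw/6}-Nw^2/12}{x_*}=1.
\]
Keeping the terms with $g\le Lx_*$ and using Lemma~\ref{lem:regular}(iv) as in (\ref{eq:JL}), we get $\liminf J/x_*\ge\E\min(G_\infty,L)$. Letting $L\to\infty$ proves (a).

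In case (b) we use Kolmogorov's lower bound \cite[Lemma~8.1]{lt}. It states that such a sum exceeds $x\sqrt V$ with probability at least $e^{-(1+o(1))x^2/2}$ if $x\to\infty$ and $x=o(\sqrt V)$. Take $x=(1-\delta)\sqrt{2\ln z}$ for a small $\delta>0$. With probability tending to one, some difference then exceeds $x\sqrt V\sim(1-\delta)Nw^2/3$. Moreover $\bar X/(Nw^2)\to-1/12$ in probability. Hence $\tP_\bu(G\le x_1)\to0$ for $x_1:=(1-2\delta)x_*$. Lemma~\ref{lem:regular}(ii) gives $\tP(S=g,G\le x_1)=o(b)$ uniformly in $g$. The terms with $0\le g\le x_1$ now show that $J\ge(1-o(1))x_1$.

{\em Converse.} Fix a regular $\bu$ and a trial $X=-\sum\chi_js_j$, where we allow any $\chi_j\in[0,1]$. Put $c_j:=\chi_j-q_j$. Hoeffding's lemma gives
\[
\ln\tE_\bu e^{2w(X-\bar X)}\le\sum_j\big(2w^2c_j^2-2wc_j\tanh(u_j-\theta)\big).
\]
Each summand is convex in $\chi_j$, so we need only consider $\chi_j\in\{0,1\}$. If $u_j\le w$, then $\tanh(u_j-\theta)=w(1-2q_j+o(1))$, and both choices give $2w^2q_j(1-q_j)+o(w^2)$. If $w<u_j\le2w$, the summand is at most $o(w^2)$. If $u_j>2w$, it is at most zero. So the sum is at most $Nw^3(1/3+o(1))$, whatever the trial is. Adding over the $z=e^{Nw^3/3}$ trials and using Lemma~\ref{lem:regular}(ii), we find
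\[
\tE_\bu[e^{2w(G-\bar X)};S=g]\le CN^{-1/2}e^{Nw^3(2/3+o(1))}.
\]
In the same way, for fixed $\beta\in(0,1)$,
\[
\tE_\bu[e^{\beta w\bar X};S=g]\le CN^{-1/2}e^{Nw^3(-\beta/12+C\beta^2)}.
\]
Take $\beta=\delta/(1-\delta/2)$ and apply H\"older's inequality with weights $\delta/2$ and $1-\delta/2$. With $x_2:=(1+C\delta)x_*$ this yields
\[
\tE_\bu[e^{\delta wG};S=g]\le CN^{-1/2}e^{\delta wx_2}.
\]
By Markov's inequality, the terms of $J$ with $g>x_2$ sum to at most $C/(\delta w)=o(x_*)$. Irregular vectors contribute $o(1)$. The terms with $0\le g\le x_2$ sum to at most $(1+o(1))x_2$. Letting $\delta\to0$ proves the formula in (b).

Finally, an inverted symbol enters $X$ with coefficient $2$. The converse then applies to $G/2$, and inverting the random sets instead of erasing them doubles $G$.
\end{proof}

Since $\eta_{16}=1.7659\ldots$, part (a) gives a constant above $0.699$ for $17$ trials, which exceeds $\Gamma_\infty(0)$. At fixed error probability and for large $d$, these $17$ trials therefore fail less often than all $\lceil d/2\rceil$ trials of full GMD decoding together.

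\section{Conclusions and Outlook}\label{sec:concl}

We determined the first--order gain of threshold GMD decoding for long binary codes in the range (\ref{eq:regime}), together with thresholds that achieve it. For two or more thresholds its order is given by (\ref{eq:order}), and adapting the thresholds to the reliabilities does not change the leading term. At fixed error probability, the gain comes from the fluctuations between trials. This explains why one threshold is nearly useless there and why non--nested erasure sets do better than any number of thresholds.

Our results are asymptotic, and we have not bounded the error terms for practical code lengths. They concern the event that the transmitted codeword is missing from the result list, and do not count wrong selections from that list. For arbitrary erasure sets, the best constant for fixed $z$ and the gain at vanishing error probability remain open. So does the smallest number of trials that beats full GMD decoding.

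\begin{thebibliography}{99}

\bibitem{forney}
G.~D. Forney, ``Generalized minimum distance decoding,'' {\em IEEE Trans. Inform. Theory}, vol.~12, pp.~125--131, 1966.

\bibitem{bz}
E.~L. Blokh and V.~V. Zyablov, {\em Linear Concatenated Codes}. Nauka, 1982. In Russian.

\bibitem{ssz}
C.~Senger, V.~R. Sidorenko, and V.~V. Zyablov, ``On generalized minimum distance decoding thresholds for the AWGN channel,'' arXiv:0903.3204, 2009.

\bibitem{kovalev}
S.~I. Kovalev, ``Two classes of minimum generalized distance decoding algorithms,'' {\em Probl. Inform. Transm.}, vol.~22, pp.~186--192, 1986.

\bibitem{weber}
J.~H. Weber and K.~A.~S. Abdel-Ghaffar, ``Reduced GMD decoding,'' {\em IEEE Trans. Inform. Theory}, vol.~49, pp.~1013--1027, 2003.

\bibitem{av}
D.~Agrawal and A.~Vardy, ``Generalized minimum distance decoding in Euclidean space: Performance analysis,'' {\em IEEE Trans. Inform. Theory}, vol.~46, pp.~60--83, 2000.

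\bibitem{adaptive}
C.~Senger, V.~R. Sidorenko, S.~Schober, M.~Bossert, and V.~V. Zyablov, ``Adaptive single-trial error/erasure decoding for binary codes,'' arXiv:1004.3372, 2010.

\bibitem{npn}
P.~S. Nguyen, H.~D. Pfister, and K.~R. Narayanan, ``A rate-distortion exponent approach to multiple decoding attempts for Reed--Solomon codes,'' arXiv:1002.0043, 2010.

\bibitem{berman}
A.~Berman, A.~Doubchak, U.~Erez, T.~Philosof, and I.~Shapir, ``Stochastic Chase decoding for BMS channels via rate distortion theory,'' arXiv:2605.20129, 2026.

\bibitem{ds}
H.~E. Daniels and T.~H.~R. Skyrme, ``The maximum of a random walk whose mean path has a maximum,'' {\em Adv. Appl. Probab.}, vol.~17, pp.~85--99, 1985.

\bibitem{jlm}
S.~Janson, G.~Louchard, and A.~Martin-L\"of, ``The maximum of Brownian motion with parabolic drift,'' {\em Electron. J. Probab.}, vol.~15, 2010. arXiv:1002.0497.

\bibitem{amru}
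A.~Amraoui, A.~Montanari, T.~Richardson, and R.~Urbanke, ``Finite-length scaling for iteratively decoded LDPC ensembles,'' {\em IEEE Trans. Inform. Theory}, vol.~55, pp.~473--498, 2009.

\bibitem{dm}
A.~Dembo and A.~Montanari, ``Finite size scaling for the core of large random hypergraphs,'' {\em Ann. Appl. Probab.}, vol.~18, pp.~1993--2040, 2008.

\bibitem{darroch}
J.~N. Darroch, ``On the distribution of the number of successes in independent trials,'' {\em Ann. Math. Statist.}, vol.~35, pp.~1317--1321, 1964.

\bibitem{chase}
D.~Chase, ``A class of algorithms for decoding block codes with channel measurement information,'' {\em IEEE Trans. Inform. Theory}, vol.~18, pp.~170--182, 1972.

\bibitem{lt}
M.~Ledoux and M.~Talagrand, {\em Probability in Banach Spaces}. Springer, 1991.

\end{thebibliography}

\end{document}
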